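# Identifiability of Nonlinear Causal Systems with Feedback and Latent Confounders under Arbitrary Selection on the Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study systems of nonlinear structural equations that are observed only after selection, where the probability of selection is an unknown function of all the endogenous variables jointly. The system may contain feedback, its noise terms may be dependent, and exogenous variables shift the noise additively. We ask when the mechanisms are identifiable, and when the causal graph is. For the mechanisms we give a complete classification in every dimension. Under regularity conditions, they are identifiable up to an affine map and an exponential tilt unless the noise has a Gaussian factor, a gamma factor or, in the presence of truncation, a beta factor. Each of these factors does destroy identifiability. It follows that, outside these cases, one instrument per equation identifies the graph, the structural functions and the counterfactuals of every unit. We also give a consistent estimator that needs no model of the selection.

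## 1 Introduction

Whether a unit enters a data set often depends on several of the quantities being measured. A cell is sequenced only if its whole expression profile lets it survive, and a volunteer joins a study for reasons involving both exposure and health. Such selection can create any dependence whatever among the variables concerned. It can therefore imitate a causal link, a feedback loop or a hidden common cause.

Zhang et al. (2016) showed that a functional causal model can be separated from an unknown selection mechanism. Their result on mechanisms concerns one scalar effect with additive noise, selected on that effect alone. They left open the post-nonlinear case, selection on both a cause and its effect, and structure learning with many variables and latent confounders. We treat these problems together for systems driven by exogenous variables, such as randomized doses, instruments or past states. We ask:

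- Exactly when are the mechanisms identifiable, if selection depends arbitrarily on all the endogenous variables?
- When is the causal graph among those variables identifiable?

On the first question, earlier results restrict the outcome, the selection or the distribution. Chen et al. (2017) estimate the regression coefficients of a scalar transformation model under response-selective sampling. Qiu et al. (2026a) give conditions for identifying average effects and verify them for specific distributional families. The multivariate model that we use is studied without selection by Matzkin (2008), Berry & Haile (2018) and Duffy & Mavroeidis (2026). Related densities appear in contrastive learning (Zimmermann et al., 2021; Matthes et al., 2023), where the interaction is a known distance and the same map acts on both arguments.

On the second question, constraint-based methods allow general selection but return equivalence classes (Spirtes et al., 1999; Dai et al., 2025a). Dai et al. (2025b) use rank constraints in linear Gaussian models. Qiu et al. (2026b) recover acyclic additive noise models with independent noise terms. They need no exogenous variables, but require the selection to be deterministic.

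Section 2 sets up the model. Section 3 contains the main result, the list of all noise distributions for which identifiability fails. Section 4 derives the identifiability of the graph, and Section 5 treats estimation.

## 2 Selection on Several Outcomes

**The Causal Model** Let $X$ have a positive density $p_X$ on an open set $\mathcal X\subset\mathbb R^m$, and let $Y$ take values in an open set $\mathcal Y\subset\mathbb R^d$. We assume
$$r(Y)=f(X)+E,\qquad E\perp\!\!\!\perp X. \tag{1}$$
Here $r:\mathcal Y\to\mathbb R^d$ is a smooth ($C^\infty$) diffeomorphism, $f$ is smooth, and $E$ has a smooth positive density $g$. All three are unknown. We write $\eta=\log g$.

For $d=1$ this is the post-nonlinear model (Zhang & Hyvärinen, 2009). For $d>1$, the map $r$ carries the causal relations among $Y_1,\dots,Y_d$, and dependence among the components of $E$ represents latent confounding.

**The Selection Mechanism** We observe only units with $S=1$, where
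$$P(S=1\mid X,Y)=\alpha(X)\beta(Y). \tag{2}$$
The functions $\alpha:\mathcal X\to(0,1]$ and $\beta:\mathcal Y\to[0,1]$ are unknown and merely measurable. The observed density is proportional to
$$p_X(x)\alpha(x)\;\beta(y)\,|\det Dr(y)|\;g(r(y)-f(x)). \tag{3}$$
Let $\Omega=\{\beta>0\}$. We consider two settings.

- Under *soft selection*, $\Omega=\mathcal Y$.
- Under *truncation*, $\Omega$ is any nonempty open set. In this setting all models are required to have real-analytic noise densities.

**Unavoidable Indeterminacies** One can apply an affine map to (1), and one can move a factor $e^{\theta\cdot(r(y)-f(x))}$ between the terms of (3). We therefore call two models *equivalent* if, for some invertible matrix $M$ and vectors $m_1,m_2,\theta$,
$$\begin{gathered}\tilde r=Mr+m_1\ \text{on }\Omega,\qquad \tilde f=Mf+m_2,\qquad \tilde g(M\varepsilon+m_1-m_2)\propto g(\varepsilon)e^{\theta\cdot\varepsilon},\\ \tilde\beta\propto\beta e^{-\theta\cdot r},\qquad \tilde p_X\tilde\alpha\propto p_X\alpha\, e^{\theta\cdot f}\quad\text{almost everywhere}.\end{gathered} \tag{4}$$
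A model is *identifiable* if every model with the same observed distribution is equivalent to it.

## 3 Identifiability of the Mechanisms

Call a function on a product set *additive* if it is a function of the first argument plus a function of the second. Suppose two models have the same observed distribution. Taking logarithms in (3) shows that
$$\eta(r(y)-f(x))-\tilde\eta(\tilde r(y)-\tilde f(x))\quad\text{is additive on }\mathcal X\times\Omega. \tag{5}$$
This holds almost everywhere at first, and then everywhere by continuity. We must determine when (5) has solutions other than (4).

### 3.1 General Results

We impose two assumptions, on the true model only.

**A1.** $g(\varepsilon)\to0$ as $|\varepsilon|\to\infty$, and the Hessian $\nabla^2\eta$ is invertible on a dense set.

**A2.** $Df$ has rank $d$ at some point.

For analytic $g$, the second half of A1 follows from the first. Indeed, $\eta(\varepsilon)-\theta\cdot\varepsilon$ has a local maximum for every small $\theta$, so the range of $\nabla\eta$ has interior. By Sard's theorem the Hessian is invertible somewhere, and hence on a dense set. Under A2, the range of $X$ may be arbitrarily small.

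**Definition.** The noise has a *Gaussian, gamma or beta factor* if some invertible affine image of $E$ has the form
$$\big(U,\;B\psi(U)+N\big),\qquad U\perp\!\!\!\perp N. \tag{6}$$
Here $U\in\mathbb R^k$ and $\psi$ are as in the corresponding row of Table 1, $B$ is a linear map, possibly zero, and $N\in\mathbb R^{d-k}$ is arbitrary.

Table 1: All situations in which the mechanisms can be unidentifiable.

| Factor | $k$ | $\psi(u)$ | $\log p_U(u)$, up to a constant |
|---|---|---|---|
| Gaussian | $1\le k\le d$ | $uu^\top$ | $-u\cdot u/2$ |
| gamma | $1$ | $e^u$ | $\gamma_1u-e^u$, with $\gamma_1>0$ |
| beta | $1$ | $\log(1+e^u)$ | $\gamma_1u-\gamma_2\log(1+e^u)$, with $0<\gamma_1<\gamma_2$ |

In each row, $(U,\psi(U))$ is, up to a linear map, the sufficient statistic of the family that gives the row its name.

**Theorem 1** *Let A1 and A2 hold.*

*a) Under soft selection, the model is identifiable if $E$ has no Gaussian or gamma factor.*

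*b) Under truncation, the model is identifiable if $E$ has no Gaussian, gamma or beta factor.*

Proofs not given in the text are in the Supplementary Material. Since $U$ is an affine function of $E$, it suffices that no real affine function of $E$ has one of the one-dimensional laws in Table 1. This covers multivariate $t$ noise, for example, and every finite Gaussian mixture with no Gaussian projection.

### 3.2 When the Noise Has a Factor

Nothing can be removed from Table 1.

**Theorem 2** *Let A2 hold and let $f$ be bounded. If $E$ has a Gaussian or gamma factor, the model is not identifiable, whatever $\beta$ is. The same is true if $E$ has a beta factor and $r(\Omega)$ is bounded.*

*Proof.* After an affine change of coordinates,
$$\eta(u,\varepsilon')=\log p_U(u)+h(\varepsilon'-B\psi(u))$$
for some function $h$. In each case there are maps $\varphi_1,s_1$ with
$$\psi(\varphi_1(z)-s_1(t))=\psi(z-t)+P(t)+Q(z).$$
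They are as follows, with $\delta>0$ small enough that $s_1$ is defined on the closure of the relevant range of $f$.

| Factor | $\varphi_1(z)$ | $s_1(t)$ | $P(t)$ | $Q(z)$ |
|---|---|---|---|---|
| Gaussian | $z/2$ | $2t$ | $3tt^\top$ | $-\frac34zz^\top$ |
| gamma | $z$ | $-\log(e^{-t}-\delta)$ | $0$ | $-\delta e^z$ |
| beta | $\log(e^z+\delta)$ | $\log(e^t-\delta)$ | $t-s_1(t)$ | $0$ |

In the beta case only a bounded interval of $z$ is observed. We modify $\varphi_1$ outside that interval to make it a diffeomorphism of $\mathbb R$. Put
$$\varphi(z_1,z')=(\varphi_1(z_1),\,z'+BQ(z_1)),\qquad s(t_1,t')=(s_1(t_1),\,t'-BP(t_1)).$$
Replacing $z-t$ by $\varphi(z)-s(t)$ leaves the argument of $h$ unchanged, and $\log p_U$ is affine in $(u,\psi(u))$. Hence, on the observed region,
$$\eta(\varphi(z)-s(t))=\eta(z-t)+a(t)+b(z).$$
Here $b=\frac38|z_1|^2$ in the Gaussian case and $b=\delta e^{z_1}$ in the gamma case.

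Take $\tilde r=\varphi\circ r$, $\tilde f=s\circ f$, $\tilde g=g$, $\tilde\alpha=\alpha$, and
$$\tilde p_X\propto p_Xe^{-a\circ f},\qquad \tilde\beta\propto\beta\,e^{-b\circ r}/|\det D\varphi\circ r|.$$
Both reweighting factors are bounded where they are used, so this is a valid model. It has the same density (3). It is not equivalent to the original, because $D\varphi$ and $Ds$ do not equal one constant matrix on any open sets. ∎

**Corollary 3** *Let A1 and A2 hold, with $f$ bounded. Then the condition in Theorem 1(a) is necessary and sufficient. So is the condition in Theorem 1(b) when $r(\Omega)$ is bounded.*

Several outcomes thus bring exceptions with no scalar counterpart. For example, let $E=(U,U^2+N)$, with $U$ Gaussian and $N$ an independent variable of any smooth positive density. The two indistinguishable models then differ nonlinearly in how $Y_1$ and $Y_2$ are related.

### 3.3 With Further Constraints

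If $r$ is known, as in an additive noise model with a vector effect, only factors with $B=0$ matter.

**Theorem 4** *Let A1 and A2 hold, in either setting, and require $\tilde r=r$. If $E$ has no Gaussian or gamma factor with $B=0$, the model is identifiable, with $M=I$. For bounded $f$ this condition is also necessary.*

The gamma case is missing from Theorem 2(a) of Zhang et al. (2016), which asserts identifiability for all non-Gaussian noise. Take $\eta(\varepsilon)=\varepsilon-e^\varepsilon$, $f(x)=x$ and $\beta(y)=\exp(-e^y)$. The selected data then follow an unselected additive noise model with $\tilde f(x)=-\log(1+e^{-x})$. The Gaussian and log-gamma laws are also the two that generate one-parameter exponential location families (Ferguson, 1962).

The tilt can often be removed as well.

**Corollary 5** *In Theorem 1, $\theta=0$ in either of the following cases:*

*a) $\alpha$ is known to be constant and $p_X$ is known, as in a randomized experiment;*

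*b) $\mathbb E\,e^{\theta'\cdot E}=\infty$ for all $\theta'\ne0$.*

*The selection function $\beta$ is then identified up to a constant factor.*

Indeed, in (a) the function $\theta\cdot f$ is constant by (4), so $\theta=0$ by A2. In (b), no other tilt is integrable.

## 4 Identifiability of Causal Structure

Consider structural equations on $\mathcal Y=\mathbb R^d$,
$$Y_i=F_i\big(Y_{-i},\,f_i(X)+E_i\big),\qquad i=1,\dots,d. \tag{7}$$
Each $F_i$ is smooth, and is an increasing diffeomorphism of $\mathbb R$ in its last argument. Its dependence on the other variables is unrestricted. The graph has an edge $j\to i$ if $F_i$ depends on $y_j$.

Inverting $F_i$ in its last argument gives $r_i(Y)=f_i(X)+E_i$. We assume that $r$ is a diffeomorphism. This is automatic for acyclic graphs. For cyclic graphs it says that the equilibrium is unique and smooth in the noise.

**Theorem 6** *Let a system (7) satisfy the hypotheses of Theorem 1. Under truncation, also restrict all $F_i$ to be analytic. Suppose a second system has the same observed distribution, and one of the following holds.*

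*a) $m=d$, and in both systems $f_i$ depends only on $x_i$. Feedback and confounding are allowed.*

*b) $m=d$, in both systems each $f_i$ depends on a single unknown coordinate of $x$, and the true graph is acyclic. Confounding is allowed.*

*c) Both systems have independent noise terms, and the true graph is acyclic. The function $f$ is restricted only by A2.*

*Then the two systems have the same graph. Their functions $F_i$ agree up to an affine change of the last argument, and they assign the same counterfactuals to every unit.*

Here selection may depend jointly on every $Y_i$ and all its endogenous causes and effects.

Part (c) also covers survivorship bias. Let $X$ and $Y$ be consecutive states of a Markov process, and let survival at each step have a positive probability depending on the current state. By the Markov property, the chance of surviving to the end of the study, given $(X,Y)$, has the form (2).

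With Gaussian noise the graph itself is lost. Let $Y=X+E$, with $X$ bounded, $E\sim\mathcal N(0,I)$ and no selection. This graph is empty. For any $0\prec\Sigma\preceq I$, the same data arise from $\Sigma Y=X+\tilde E$, with $\tilde E\sim\mathcal N(0,\Sigma)$, $\tilde\beta(y)=\exp(-y^\top(I-\Sigma)y/2)$ and a suitable $\tilde p_X$. That graph can be complete.

## 5 Estimation

Maximizing the likelihood of (3) requires a model for $\beta$ and a normalizing constant. Both are avoided by the pairwise likelihood of Liang & Qin (2000). For $\vartheta=(r,f,g)$, let $c_\vartheta(x,y)=\log g(r(y)-f(x))$. Given independent observations from (3), put
$$\Delta^{ij}_\vartheta=c_\vartheta(x_i,y_i)+c_\vartheta(x_j,y_j)-c_\vartheta(x_i,y_j)-c_\vartheta(x_j,y_i),$$
and let $\hat\vartheta_n$ minimize
$$\sum_{i<j\le n}\log\big(1+e^{-\Delta^{ij}_\vartheta}\big). \tag{8}$$

**Proposition 7** *Let the hypotheses of Theorem 1 hold. Minimize (8) over a compact metric space of triples, as in Section 2, that contains the true one. Suppose $c_\vartheta(x,y)$ is continuous in $\vartheta$ and $\mathbb E\sup_\vartheta|\Delta^{12}_\vartheta|<\infty$. Then, almost surely, every limit point of $\hat\vartheta_n$ is related to the true triple by the first line of (4).*

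## 6 Conclusion and Discussions

Selection on all the outcomes of a nonlinear system can be separated from the system's mechanisms, except for three explicit kinds of noise. With one instrument per equation, the graph and the counterfactuals are then identifiable despite feedback and latent confounding.

Three limitations remain. First, the exogenous variables must move the system in all $d$ directions, so purely observational discovery without such variables is not covered. Second, the selection probability may not contain an interaction between $X$ and $Y$. Some restriction of this kind is necessary, since an arbitrary function of $(x,y)$ can absorb the model. Third, we have proved consistency but no rates, and we have not studied the estimator experimentally.

## Supplementary Material

The proof of Theorem 1 rests on a symmetry: translating $r$ and $f$ by the same vector leaves the noise unchanged. Two models for the same data give two such families of symmetries, and these generate a finite-dimensional Lie algebra (S1). If the algebra contains an exponential vector field, the noise has a gamma or beta factor (S2). Otherwise it consists of polynomial fields, and the two families coincide unless the noise has a Gaussian factor (S3–S5). We assume A1 and A2 throughout.

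### S1. The Lie Algebra Generated by Two Models

Suppose (5) holds. By A2 there are an open ball $\mathcal T\subset\mathbb R^d$ and a smooth map $\sigma:\mathcal T\to\mathcal X$ with $f\circ\sigma=\mathrm{id}$. Put $s=\tilde f\circ\sigma$ and $\varphi=\tilde r\circ r^{-1}$. Let $\mathcal Z=\mathbb R^d$ under soft selection, and let $\mathcal Z$ be an open ball in $r(\Omega)$ under truncation. On $\mathcal T\times\mathcal Z$,
$$c(t,z):=\eta(z-t)=\tilde\eta(\varphi(z)-s(t))+a(t)+b(z), \tag{9}$$
with $a$ and $b$ smooth.

The identities in $\varepsilon=z-t$ derived below hold on all of $\mathbb R^d$. Under soft selection this is because $\mathcal Z=\mathbb R^d$, and under truncation it follows by analytic continuation. In particular, for each function $G$ that we meet,
$$G(z-t)\text{ additive on }\mathcal T\times\mathcal Z\ \Longrightarrow\ \nabla^2G=0,\text{ so }G\text{ is affine on }\mathbb R^d. \tag{10}$$

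The mixed derivative of (9) gives
$$\nabla^2\eta(z-t)=D\varphi(z)^\top\,\nabla^2\tilde\eta(\varphi(z)-s(t))\,Ds(t).$$
By A1, $Ds(t)$ is therefore invertible for every $t$.

Fix $t_0\in\mathcal T$. By A1 and the inverse function theorem, there are $z_0,\dots,z_d\in\mathcal Z$ for which the vectors $\nabla\eta(z_i-t_0)$ are affinely independent. Shrink $\mathcal T$ around $t_0$ so that this remains true with any $t\in\mathcal T$ in place of $t_0$.

Let $\mathfrak k$ be the space of smooth vector fields $K=(\xi(t),\zeta(z))$ on $\mathcal T\times\mathcal Z$ for which
$$Kc=(\zeta(z)-\xi(t))\cdot\nabla\eta(z-t)$$
is additive. Fields of this product form map additive functions to additive functions, so $\mathfrak k$ is a Lie algebra. Its elements are Killing fields of the pseudo-metric that Kim & McCann (2010) attach to a cost function, although we use none of their results.

**Lemma 8** $\dim\mathfrak k\le d(d+2)$.

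*Proof.* We show that $K=0$ if $\xi(t_0)=0$ and $\zeta(z_0)=\dots=\zeta(z_d)=0$. The difference
$$Kc(t,z_i)-Kc(t,z_0)=-\xi(t)\cdot\big(\nabla\eta(z_i-t)-\nabla\eta(z_0-t)\big)$$
does not depend on $t$, and it vanishes at $t_0$. Affine independence gives $\xi=0$. Then $\nabla_tKc=-\nabla^2\eta(z-t)\zeta(z)$ does not depend on $z$, and it vanishes at $z_0$. By A1, $\zeta$ vanishes on a dense set, and hence everywhere. ∎

For $v\in\mathbb R^d$ define
$$T_v=(v,v),\qquad \tilde T_v=\big(Ds(t)^{-1}v,\;D\varphi(z)^{-1}v\big).$$
We have $T_vc=0$ and, by (9), $\tilde T_vc=\tilde T_v(a+b)$. So both fields lie in $\mathfrak k$. The $\tilde T_v$ commute with one another, since they are constant in the local coordinates $(s,\varphi)$. Let $\mathfrak g\subset\mathfrak k$ be the Lie algebra generated by all the $T_v$ and $\tilde T_v$.

We use a theorem of Palais (1957, Chapter IV): *if complete vector fields on a manifold generate a finite-dimensional Lie algebra, then every element of that algebra is complete.* Under soft selection, the $z$-components of the generators have the global flows $z+\tau v$ and $\varphi^{-1}(\varphi(z)+\tau v)$. In that setting, therefore, the $z$-component of every element of $\mathfrak g$ is complete.

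Finally, the operators
$$\partial_vK:=[T_v,K]=(D_v\xi,\,D_v\zeta)$$
commute and preserve $\mathfrak g$. A common eigenvector in the complexification of $\mathfrak g$ has the form
$$K=(e^{\lambda\cdot t}v,\;e^{\lambda\cdot z}w),\qquad \lambda,v,w\in\mathbb C^d,\quad(v,w)\ne0. \tag{11}$$

### S2. Exponential Fields

**Lemma 9** *Suppose an eigenvector (11) exists with $\lambda\ne0$. Then $E$ has a gamma or beta factor. Under soft selection it has a gamma factor. If $w=0$, it has a gamma factor with $B=0$.*

*Proof.* We have $Kc=e^{\lambda\cdot t}G(z-t)$, where $G(\varepsilon)=(e^{\lambda\cdot\varepsilon}w-v)\cdot\nabla\eta(\varepsilon)$. Additivity gives $\partial_i\partial_jG=\lambda_i\partial_jG$, so $\nabla G$ is $e^{\lambda\cdot\varepsilon}$ times a constant vector. Since $\nabla^2G$ is symmetric, that vector is a multiple of $\lambda$. Thus
$$(e^{\lambda\cdot\varepsilon}w-v)\cdot\nabla\eta(\varepsilon)=c_1+c_2e^{\lambda\cdot\varepsilon}\quad\text{on }\mathbb R^d. \tag{12}$$

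*Step 1: reduction to one or two dimensions.* Let $\Pi:\mathbb R^d\to\mathbb R^j$ be a linear surjection with kernel $\{\varepsilon\in\mathbb R^d:\lambda\cdot\varepsilon=0\}$. Then $j\in\{1,2\}$, and $\lambda\cdot\varepsilon=\nu\cdot\Pi\varepsilon$ for some $\nu\in\mathbb C^j$. Put
$$\rho(u)=\max\{\eta(\varepsilon):\Pi\varepsilon=u\}.$$
By A1 the maximum is attained, the maximizers are bounded for bounded $u$, and $\rho(u)\to-\infty$ as $|u|\to\infty$. In particular $\rho$ is locally Lipschitz, and so differentiable almost everywhere.

If $\rho$ is differentiable at $u$, the nonnegative function $\rho\circ\Pi-\eta$ vanishes at a maximizer $\varepsilon$. Hence $\nabla\eta(\varepsilon)=\Pi^\top\nabla\rho(u)$, and
$$(e^{\nu\cdot u}\,\Pi w-\Pi v)\cdot\nabla\rho(u)=c_1+c_2e^{\nu\cdot u}\quad\text{almost everywhere}. \tag{13}$$

The vectors $\Pi v$ and $\Pi w$ are not both zero. Otherwise $c_1=c_2=0$. Pick $\varepsilon$ with $e^{\lambda\cdot\varepsilon}w-v\neq0$, and let $n\in\ker\Pi$ be a nonzero real or imaginary part of this vector. By (12), $\eta$ would be constant on the line $\varepsilon+\mathbb Rn$, contrary to A1.

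*Step 2: $j=1$.* Suppose $j=2$. Choose $\Pi\varepsilon=(\operatorname{Re}\lambda\cdot\varepsilon,\operatorname{Im}\lambda\cdot\varepsilon)$ and regard $u$ as a complex number. Let $W(u)=e^u\Pi w-\Pi v\in\mathbb C^2$. The function $\det(\operatorname{Re}W,\operatorname{Im}W)$ is real-analytic.

If it is not identically zero, the real and imaginary parts of (13) determine $\nabla\rho$ almost everywhere and make it $2\pi i$-periodic. Then $\rho(u+2\pi i)-\rho(u)$ is constant, which contradicts $\rho\to-\infty$.

If it is identically zero, then either one of the two entire components of $W$ vanishes or their ratio is a real-valued meromorphic function, and hence constant. So $W(u)=\chi(u)n$, with $n\neq0$ real and $\chi\not\equiv0$ entire. The meromorphic function $(c_1+c_2e^u)/\chi(u)=n\cdot\nabla\rho$ is real almost everywhere, so it too is constant. Then $\rho$ is affine along $n$, again a contradiction.

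*Step 3: $\lambda$ is real.* Write $v_0=\Pi v$ and $w_0=\Pi w$. By (13), $\rho'(u)=R(e^{\nu u})$ almost everywhere, where
$$R(x)=\frac{c_1+c_2x}{w_0x-v_0}.$$
Since $\rho$ is not affine, $R$ is a nonconstant Möbius map. Since $\rho'$ is real, the curve $u\mapsto e^{\nu u}$ lies in a line or a circle. A logarithmic spiral lies in neither, so $\nu$ is real or purely imaginary. In the latter case $\rho'$ is periodic, which contradicts $\rho\to-\infty$.

So $\lambda$ is real. Replacing $K$ by a nonzero real or imaginary part, we may take $K\in\mathfrak g$ and $v,w,c_1,c_2$ real. We also take $\Pi\varepsilon=\lambda\cdot\varepsilon$. Because $\rho'$ is locally bounded, $R$ has no pole in $(0,\infty)$. Thus $w_0e^u-v_0$ never vanishes.

*Step 4: the factor.* Define a curve $\gamma$ in $\mathbb R^d$ by
$$\gamma(0)=0,\qquad \gamma'(u)=\frac{e^uw-v}{w_0e^u-v_0},$$
so that $\lambda\cdot\gamma(u)=u$. For $n\perp\lambda$, (12) gives $\frac{d}{du}\eta(\gamma(u)+n)=R(e^u)$. The map $(u,n)\mapsto\gamma(u)+n$ is a bijection with constant Jacobian. Hence $U=\lambda\cdot E$ and $N=E-\gamma(U)$ are independent, and $(\log p_U)'(u)=R(e^u)$.

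Both $\gamma'(u)$ and $R(e^u)$ are linear combinations of $1$ and one further function:

- $e^u$ if $w_0=0$;
- $e^{-u}$ if $v_0=0$;
- $e^{u-u_0}/(1+e^{u-u_0})$, for some $u_0$, if $v_0w_0<0$.

Integrate, shift or reflect $U$, and remove the linear part of $\gamma$ by a linear change of coordinates. This gives (6), with a gamma factor in the first two cases and a beta factor in the third. Integrability of $p_U$ forces the parameter ranges in Table 1.

Along the field $e^{\lambda\cdot z}w$, the coordinate $u=\lambda\cdot z$ satisfies $\dot u=w_0e^u$. This blows up in finite time unless $w_0=0$. So under soft selection we are in the first case. If $w=0$ we are also in the first case, and $\gamma$ is linear, so $B=0$. ∎

### S3. Affine Symmetries of the Noise

Call a vector field $V(\varepsilon)=A\varepsilon+p$ an *affine symmetry* if
$$V\cdot\nabla\eta=q,\qquad q(\varepsilon)=q_0+\ell\cdot\varepsilon,$$
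for some $q_0$ and $\ell$. These fields form a Lie algebra. If $V$ and $V'$ have data $(A,\ell)$ and $(A',\ell')$, then $[V',V]$ has data
$$\big(AA'-A'A,\;\;A'^{\top}\ell-A^\top\ell'\big). \tag{14}$$
Let $\mathfrak h$ be the Lie algebra of their linear parts $A$.

**Lemma 10**

*a) If there is a nonzero constant affine symmetry, then $E$ has a Gaussian factor with $B=0$.*

*b) There is an inner product on $\mathbb R^d$ for which $A$ is skew-symmetric whenever $\ell=0$.*

*c) There are $\mathfrak h$-invariant subspaces $H_0\subset H_1\subset\dots\subset H_J=\mathbb R^d$ with two properties. Every $\ell$ vanishes on $H_0$. Each $H_i/H_{i-1}$ has an inner product for which all of $\mathfrak h$ acts skew-symmetrically.*

*Proof.* (a) Let $V=p$. Then $\eta$ is a polynomial of degree at most two along each line in direction $p$, so A1 gives $\ell\cdot p<0$. For $n\perp\ell$,
$$\eta(up+n)=q_0u+(\ell\cdot p)u^2/2+\eta(n).$$
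This is the required factor.

(b) If $\ell=0$, then $\eta$ changes at the constant rate $q_0$ along the flow of $V$. Since $\eta$ is bounded above, $q_0=0$. The flow therefore preserves the compact set $\{\eta\ge\eta(0)-1\}$, which has interior. Being affine, it preserves the uniform law on that set, and hence its covariance $\Sigma$. Use the inner product given by $\Sigma^{-1}$.

(c) We let the symmetries act on the exponential tilts of $g$, as in the study of invariant exponential families (Casalis, 1991). Let $\Gamma$ be the group generated by the flows of affine symmetries. Each $\Phi(\varepsilon)=C\varepsilon+h$ in $\Gamma$ satisfies
$$\eta(\Phi\varepsilon)=\eta(\varepsilon)+\theta_\Phi\cdot\varepsilon+\text{const}$$
for some vector $\theta_\Phi$. Put $\kappa(\theta)=\log\mathbb E\,e^{\theta\cdot E}$. A change of variables gives
$$\kappa(C^\top\theta+\theta_\Phi)=\kappa(\theta)-\theta\cdot h+\text{const}. \tag{15}$$
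Let $\Theta=\{\kappa<\infty\}$, which contains $0$, and let $F$ be its linear span. By (15), $\theta_\Phi\in F$ and $C^\top F\subset F$. Put $H_0=F^\perp$, which is invariant. Differentiating $\theta_\Phi$ along a flow shows that $\ell\in F$, so $\ell$ vanishes on $H_0$.

We claim that all eigenvalues of $C$ on $\mathbb R^d/H_0$ have modulus one. Since $g$ is positive and continuous, for every $L>0$ there is $c_L$ with $\kappa(\theta)\ge L|\theta|-c_L$. To see this, integrate over the unit ball centered at $(L+1)\theta/|\theta|$.

Start from $\theta_0\in\Theta$, and set $\theta_{n+1}=C^\top\theta_n+\theta_\Phi$ and $k_n=\kappa(\theta_n)+c_L\geq L|\theta_n|$. By (15),
$$k_{n+1}\le(1+|h|/L)\,k_n+\text{const}.$$
As $L$ is arbitrary, $\limsup|\theta_n|^{1/n}\le1$. Subtracting the orbit of $0$ gives the same bound for $(C^\top)^n\theta_0$. So $C^\top$ has spectral radius at most one on $F$. The same holds for its inverse, and $F$ is dual to $\mathbb R^d/H_0$. This proves the claim.

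Now choose the $H_i$ so that the linear parts of $\Gamma$ act irreducibly on each $H_i/H_{i-1}$. On such a quotient their traces are bounded, by the claim. Burnside's classical argument then shows that the group is bounded. Indeed, the algebra it spans has a faithful irreducible representation, so it is simple and its trace form is nondegenerate. Choose a basis $C_1,C_2,\dots$ of the algebra from the group. Any group element $C$ is then linearly determined by the bounded numbers $\operatorname{tr}(CC_j)$.

A bounded group of matrices preserves an inner product, and $\mathfrak h$ is skew-symmetric for it. ∎

### S4. Commutative Products

In this section $E$ has no Gaussian factor. By Lemma 10(a), an affine symmetry is then determined by its linear part, so we may write $\ell=\ell(A)$.

Let $\circ$ be a commutative bilinear product on $\mathbb R^d$, not necessarily associative, and put $L_xy=x\circ y$. Call the product *admissible* if every $L_x$ lies in $\mathfrak h$ and the form
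$$\Lambda(x,y):=\ell(L_x)\cdot y$$
is symmetric. This is a variant of the first prolongation of a linear Lie algebra (Kobayashi, 1972). We use a standard fact from that theory:

$(\ast)$ A commutative product whose multiplication operators are all skew-symmetric is zero.

The reason is that $\langle x\circ y,z\rangle$ is then symmetric in $(x,y)$ and antisymmetric in $(y,z)$, and such a trilinear form vanishes.

**Lemma 11** *If $E$ has no Gaussian factor, the only admissible product is zero.*

*Proof.* Suppose a nonzero one exists.

*Step 1: every admissible product has $L_x=0$ for $x\in H_0$.* For such $x$ and any $y$,
$$\ell(L_x)\cdot y=\ell(L_y)\cdot x=0.$$
So $L_x$ is skew-symmetric by Lemma 10(b). Since $H_0$ is invariant, $(\ast)$ gives $H_0\circ H_0=0$. Also $L_xy=L_yx\in H_0$ for all $y$. Thus $L_x^2=0$, and skew-symmetry gives $L_x=0$.

*Step 2: choice of a product.* For $A\in\mathfrak h$ and an admissible product $\circ$, define
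$$x\circ_Ay=A(x\circ y)-(Ax)\circ y-x\circ(Ay).$$
Its multiplication operators are $[A,L_x]-L_{Ax}\in\mathfrak h$. By (14), its form is
$$\ell(A)\cdot(x\circ y)-\Lambda(x,Ay)-\Lambda(Ax,y),$$
which is symmetric. So this defines a representation of $\mathfrak h$ on the vector space of admissible products.

Let $\mathfrak n$ consist of those $A\in\mathfrak h$ with $AH_0=0$ and $AH_i\subset H_{i-1}$ for all $i\geq1$. It is a Lie algebra of nilpotent matrices, and so it acts on products by nilpotent operators. By Engel's theorem it annihilates some nonzero admissible product, which we now fix. Thus
$$A(x\circ y)=(Ax)\circ y+x\circ(Ay)\qquad\text{for all }A\in\mathfrak n. \tag{16}$$

*Step 3: every $L_x$ lies in $\mathfrak n$.* We prove this for $x\in H_i$ by induction on $i$. Step 1 covers $i=0$. Let $x\in H_i$ with $i\geq 1$.

The product descends to $H_i/H_{i-1}$, where it vanishes by Lemma 10(c) and $(\ast)$. So $L_x$ maps $\mathbb R^d$ into $H_i$, and maps $H_i$ into $H_{i-1}$. In particular $x\circ x\in H_{i-1}$.

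For $y\in H_{i-1}$ we have $L_y\in\mathfrak n$, and (16) gives $y\circ(x\circ x)=2x\circ(x\circ y)$. Hence $2L_x^2=L_{x\circ x}$ on $H_{i-1}$. The right side is nilpotent by induction, so $L_x$ is nilpotent.

Being also skew-symmetric on each quotient of the flag, $L_x$ is zero on each. It vanishes on $H_0$ by Step 1 and commutativity. So $L_x\in\mathfrak n$.

*Step 4: triple products vanish.* By (16) and Step 3, each of
$$x\circ(y\circ z),\qquad y\circ(z\circ x),\qquad z\circ(x\circ y)$$
is the sum of the other two. So all three are zero. Hence all products lie in the proper subspace $H=\{x:L_x=0\}$, and $L_xL_y=0$ for all $x,y$. Moreover, $\Lambda$ vanishes when either argument is in $H$.

*Step 5: a Gaussian factor.* Let $V_x(\varepsilon)=L_x\varepsilon+p_x$ be the affine symmetry with linear part $L_x$, and put $q_x=V_x\cdot\nabla\eta$. The field $V_x$ is linear in $x$ and vanishes for $x\in H$. Its flow $\Phi_\tau$ is polynomial in $\tau$. Since $V_x\cdot\nabla q_x=\Lambda(x,p_x)$ is constant,
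$$\eta(\Phi_\tau\varepsilon)=\eta(\varepsilon)+\tau q_x(\varepsilon)+\tfrac12\tau^2\Lambda(x,p_x).$$
For $x\notin H$, some orbit is nonconstant and so tends to infinity in both directions. By A1, $\Lambda(x,p_x)<0$, and therefore $p_x\notin H$. Thus $x\mapsto p_x$ induces a linear bijection of $\mathbb R^d/H$.

Choose linear coordinates $\varepsilon=(u,\varepsilon')\in\mathbb R^k\times H$, where $k\ge1$. The span of the $V_x$ has a basis
$$V^{(j)}=\partial/\partial u_j+\omega_j(u)\cdot\nabla_{\varepsilon'},\qquad j=1,\dots,k.$$
Both $\omega_j$ and $V^{(j)}\eta$ are affine functions of $u$ alone.

The brackets of these fields are affine symmetries with zero linear part, so they vanish. This says $\partial_i\omega_j=\partial_j\omega_i$. Hence $\omega_j=\partial_jQ$ for a polynomial map $Q:\mathbb R^k\to H$ of degree at most two. The $u$-gradient of $\eta(u,Q(u)+n)$ is then an affine function of $u$ alone, so
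$$\eta(u,Q(u)+n)=P(u)+h(n)$$
with $P$ a polynomial of degree at most two.

Write $E=(U,E')$ in these coordinates. Then $U$ is Gaussian and independent of $E'-Q(U)$. Standardizing $U$ and absorbing the affine part of $Q$ gives (6). This is a Gaussian factor, a contradiction. ∎

### S5. Proof of Theorem 1

**The algebra is polynomial.** If some $\partial_v$ had a nonzero eigenvalue, its eigenspace would contain a common eigenvector (11) with $\lambda\ne0$. Lemma 9 excludes this. So all the $\partial_v$ are nilpotent, and $\mathfrak g$ consists of polynomial fields.

If $(v,w)\in\mathfrak g$ is constant, then $w-v$ is an affine symmetry by (10), so $w=v$ by Lemma 10(a).

If $K\in\mathfrak g$ has degree at most one, apply this to each $\partial_vK$. It shows that both components of $K$ have the same linear part $A$. By (10), $A\in\mathfrak h$ and
$$\nabla_z(Kc)=\ell(A). \tag{17}$$

**No element has degree two or more.** Otherwise, by differentiating, we find $K\in\mathfrak g$ of degree exactly two. Then $\partial_x\partial_yK=T_{x\circ y}$ defines a nonzero commutative product. The field $\partial_xK$ has linear part $L_x$, so $L_x\in\mathfrak h$.

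Write $Kc=a_K(t)+b_K(z)$. Since $T_xc=0$, we have $(\partial_xK)c=T_x(Kc)$. By (17), $\ell(L_x)\cdot y=D_yD_xb_K$, which is symmetric. So the product is admissible, contrary to Lemma 11.

**The fields $\tilde T_v$ are constant.** They have degree at most one. Index them by the value $x$ of their $z$-component at $z_0$, so that this component is
$$\zeta_x(z)=x+L_x(z-z_0),\qquad L_x\in\mathfrak h.$$
The fields commute, and evaluating their brackets at $z_0$ gives $L_xy=L_yx$. By (9) and (17), $\ell(L_x)=\nabla(\zeta_xb)$. Hence $\ell(L_x)\cdot y=(\zeta_y\zeta_xb)(z_0)$, which is symmetric because the fields commute. Lemma 11 gives $L_x=0$ for all $x$.

Thus each $\tilde T_v$ is constant, with equal components. That is, $D\varphi=Ds=M$ for one constant matrix $M$, on $\mathcal Z$ and $\mathcal T$ respectively.

**From local to global.** Apply an affine map to the second model, and shift its noise, so that $\varphi=\mathrm{id}$ on $\mathcal Z$ and $s=\mathrm{id}$ on $\mathcal T$. By (9) and (10),
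$$\tilde\eta(\varepsilon)=\eta(\varepsilon)+\theta\cdot\varepsilon+\text{const}.$$
So $\eta(r(y)-f(x))-\eta(\tilde r(y)-\tilde f(x))$ is additive on $\mathcal X\times\Omega$. It vanishes on $\sigma(\mathcal T)\times r^{-1}(\mathcal Z)$.

It follows that, for each $x\in\mathcal X$, the function $\eta(z-f(x))-\eta(z-\tilde f(x))$ is constant on $\mathcal Z$, and hence on $\mathbb R^d$. By A1, $\eta(\cdot+h)-\eta$ can be constant only for $h=0$. Thus $\tilde f=f$.

Under soft selection we already have $\tilde r=r$. Under truncation, fix $y\in\Omega$. The function $\eta(r(y)-t)-\eta(\tilde r(y)-t)$ is constant on $\mathcal T$, and hence on $\mathbb R^d$ by analyticity. So $\tilde r(y)=r(y)$.

This proves the first line of (4), using only (5). Substituting it into (3) gives the second line. ∎

### S6. The Remaining Proofs

**Proof of Theorem 4.** Here $\varphi=\mathrm{id}$, so $\tilde T_v-T_v$ has zero $z$-component. The elements of $\mathfrak g$ with this property form a subspace invariant under all the $\partial_v$. If the subspace is nonzero, its complexification contains an eigenvector (11) with $w=0$.

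For $\lambda\ne0$, Lemma 9 gives a gamma factor with $B=0$. For $\lambda=0$, take a nonzero real or imaginary part. Then (10) and Lemma 10(a) give a Gaussian factor with $B=0$. So under the hypothesis $Ds=I$, and the last part of S5 applies unchanged.

For necessity, use the construction of Theorem 2 with $B=0$. In the gamma case $\varphi=\mathrm{id}$. In the Gaussian case $\varphi$ is linear. Applying $\varphi^{-1}$ to the second model restores $\tilde r=r$, and the first $k$ components of $\tilde f$ are then four times those of $f$. ∎

**Proof of Theorem 6.** By Theorem 1, $\tilde r=Mr+m_1$ and $\tilde f=Mf+m_2$. Under truncation, the first identity extends from $\Omega$ to $\mathbb R^d$ by analyticity. We show that $M$ is diagonal.

In (a) and (b), $M=D\tilde f\,(Df)^{-1}$ at the point given by A2. So $M$ is diagonal in (a), and a scaled permutation matrix in (b).

In (c), $\tilde E$ is distributed as a translate of $ME^\theta$, where $E^\theta$ has density proportional to $g(\varepsilon)e^{\theta\cdot\varepsilon}$. The components of $E^\theta$ are independent. None is Gaussian, since $E$ would otherwise have a Gaussian factor. The Darmois–Skitovich theorem (Kagan et al., 1973) states that if two linear forms in independent variables are independent, every variable occurring in both is Gaussian. So $M$ is again a scaled permutation matrix.

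In (b) and (c), each $\tilde r_i$ is thus an affine function of $r_{\pi(i)}$, for some permutation $\pi$. Since $\tilde r_i$ depends on $y_i$, either $\pi(i)=i$ or the true graph has the edge $i\to\pi(i)$. Acyclicity forces $\pi=\mathrm{id}$.

With $M$ diagonal, $r_i$ and $\tilde r_i$ depend on the same variables, so the graphs agree. The functions $F_i$ also agree as stated. Finally, consider a unit observed at $(x,y)$. Set $X=x'$ and fix the values $y_i'$ for $i$ in some index set $I$. The counterfactual outcomes are the solutions $y'$ of
$$r_i(y')-f_i(x')=r_i(y)-f_i(x),\qquad i\notin I.$$
These equations are the same in both systems. ∎

**Proof of Proposition 7.** Let $\Delta_\vartheta=\Delta^{12}_\vartheta$, and let $\Delta_0$ be its value at the true triple. Swapping $y_1$ and $y_2$ changes the sign of $\Delta_\vartheta$. By (3), it multiplies the density of the pair by $e^{-\Delta_0}$. Hence
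$$\mathbb E\log(1+e^{-\Delta_\vartheta})=\tfrac12\,\mathbb E\big[\log(1+e^{-\Delta_\vartheta})+e^{-\Delta_0}\log(1+e^{\Delta_\vartheta})\big].$$
The integrand on the right is uniquely minimized at $\Delta_\vartheta=\Delta_0$. So every minimizer of the expected loss has $\Delta_\vartheta=\Delta_0$ almost surely, and by continuity it satisfies (5). By S5 it satisfies the first line of (4).

Compactness, continuity and the integrable envelope allow the losses to be covered by finitely many brackets of any given $L^1$ width. The strong law for U-statistics then shows that the normalized criterion (8) converges uniformly to the expected loss, almost surely. Every limit point of $\hat\vartheta_n$ therefore minimizes the expected loss. ∎
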